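# Quantifying the Largest Membership Inference Vulnerability Consistent with a Model's Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A model's training and testing accuracy give a known lower bound on its vulnerability to a membership inference attack (MIA). We find the exact upper bound for attackers who see the model's predictions on the data set. A ten-class model with 86% accuracy and no generalization gap can reveal the membership of nearly every record. We then limit the attacker to $t$ queries per target. For a balanced split and a small error rate $\varepsilon$, the worst-case attack accuracy exceeds $1/2$ by order $\sqrt{\varepsilon}$ when $t=1$, and by $(1+o(1))\sqrt{\tfrac12\varepsilon\log\min\{t,1/\varepsilon\}}$ as $t$ grows. For unbalanced splits, and for attacks of high precision, one query is asymptotically as good as all of them.

---

Training and testing accuracy are routinely published, so it is useful to know what they imply about privacy. Bentley, Gibney, Hoppenworth and Jha (2020) consider an attacker who holds a whole labelled data set and sees the model's prediction on each record. The attacker also knows the training accuracy $p_0$, the testing accuracy $p_1\le p_0$, and the proportion $q$ of records used for training. Their Bayesian Take-the-Typical Attack (BTTA) has accuracy
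$$\max\{q,\ 1-q,\ qp_0+(1-q)(1-p_1)\}.$$
No model with these metrics can be more secure than this.

We ask the opposite question: *how insecure can a model with these metrics be, against an attacker who sees the same predictions and knows the training algorithm?*

If arbitrary inputs may be queried, the metrics guarantee nothing, because a model can store its training set on inputs that never occur. The setting of Bentley et al. is different. The attacker already knows the true labels, so everything it learns is carried by the model's mistakes, and the metrics say how many mistakes there are. BTTA treats a mistake as evidence about one record only. A mistake can also be evidence about many other records, and we determine exactly how much.

### Related Work

Shokri et al. (2017) introduced the Shadow Model Attack (SMA). Yeom et al. (2018) related attack accuracy to the generalization gap. They also built learners that leak despite a small gap, as did Song et al. (2017). Their black box constructions query synthetic inputs. The label-only attacks of Choquette-Choo et al. (2021) query perturbed inputs. Long et al. (2018) showed experimentally that a target can be attacked through other records. Sablayrolles et al. (2019) and Carlini et al. (2022) calibrate the attack to each record.

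Upper bounds on leakage usually pass through mutual information, as in Zhu et al. (2026). The information that predictions carry about a train/test split was studied by Steinke and Zakynthinou (2020), Harutyunyan et al. (2021) and Haghifam et al. (2022). Bounding it by the entropy of the mistakes gives an advantage of $O(\sqrt{\varepsilon\log(1/\varepsilon)})$, whatever the number of queries.

The closest mathematical result is due to Cuff and Zhao (2011). An encoder sees an i.i.d. sequence $S$ and emits a sequence $O$, from which a decoder produces a sequence $G$. They show that a joint empirical law is attainable exactly when $I(S;O,G)\le H(O)$. Our Lemma 3 is their converse with side information. Their encoder sees every position of the sequence, whereas a learner never sees the test records, on which it may make all of its mistakes. We show that this costs nothing.

The construction uses the Poisson representation of Li and El Gamal (2018) and the matching lemma of Li and Anantharam (2021). The data set acts as decoder side information in the sense of Wyner and Ziv (1976). Our use of rare mistakes as signals follows the idea of capacity per unit cost (Verdú 1990).

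### Results

Theorem 1 gives the largest attack accuracy consistent with $q,p_0,p_1$ and the number of classes. Theorem 2 does the same for categorical and per-record metrics. It identifies the variability of predictions under retraining as the quantity separating the best per-record attack from the worst case.

Theorem 3, our main result, gives the worst case for accurate models under a query budget, with sharp leading constants. For a balanced split it replaces $\log(1/\varepsilon)$ in the entropy bound by $\log t$, even for adaptive queries, and shows that this is attained. To our knowledge, neither the attainability by learners nor the dependence on $t$ was known.

## Background

### Attack Setting

The data set $D$ consists of $N$ independent records $z_i=(x_i,y_i)$ with law $\mu$. There are $m\ge2$ labels. Inputs have a non-atomic law on a standard Borel space. We call $\mu$ *noiseless* if $y$ is a function of $x$.

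Each record independently joins $D^{train}$ with probability $q\in(0,1)$. We write $S_i=+1$ if it does and $S_i=-1$ otherwise. A *learner* maps $D^{train}$ and an independent random seed to a model $M$. It may be designed for $\mu,q,N$, but it does not see the test records. The model's outputs lie in a finite set, which is the label set unless we say otherwise. Put $O_i=M(x_i)$.

The attacker knows $D$ and the learner, including its seed. It may toss coins and query $M$ at the inputs $x_i$, and it reports guesses $G_i\in\{\pm1\}$. In a *$t$-query attack*, each $G_i$ is computed from at most $t$ adaptively chosen queries, and answers are not shared between targets. This models an attacker who pays per query and cares about one record.

### Assessment

Let $(Z,S,O,G)$, with $Z=(X,Y)$, denote the variables at a uniformly random index. The model's metrics are
$$p_0=P(O=Y\mid S=1),\qquad p_1=P(O=Y\mid S=-1),$$
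and its overall error rate is $\varepsilon=q(1-p_0)+(1-q)(1-p_1)$. An attack has accuracy $P(G=S)$, precision $P(S=1\mid G=1)$ and recall $P(G=1\mid S=1)$.

Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary relative entropy. When outputs are labels, Fano's inequality gives
$$H(O\mid Z)\le B:=h(\varepsilon)+\varepsilon\log(m-1).\tag{1}$$

## Codebook Attack (CA)

We first build a learner whose mistakes describe its training set as efficiently as possible. We use the following notation.

- A *profile* is a pair of output laws, $K_+(o\mid x,y)$ for members and $K_-(o\mid x)$ for non-members. Every learner has one, namely the law of $O$ given $(Z,S)$.
- A *guess kernel* $Q(u\mid z,o,\sigma)$ is the law of an intended guess $U\in\{\pm1\}$ given the record, output and membership.
- Put $W_\sigma(o,u\mid z)=K_\sigma(o\mid z)Q(u\mid z,o,\sigma)$. With $\mu$ and $q$, this defines the *ideal law* of $(Z,S,O,U)$. Let $\bar Q(u\mid z,o)$ be the ideal law of $U$ given $(Z,O)$.
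- The pair $(K,Q)$ is *regular* if $Q>0$ and $K_+$ vanishes wherever $K_-$ does.
- Split the input space into $N^3$ cells of equal probability. A *collision* occurs if two records share a cell. This has probability less than $1/N$.

A random *codeword* $c$ assigns two independent uniform variables to each cell. For $z=(x,y)$, use the first variable of the cell of $x$ to sample $o_c(x)$ from $K_-(\cdot\mid x)$. Use the second to sample $u_c(z)$ from $Q(\cdot\mid z,o_c(x),-1)$. Write $c(z)=(o_c(x),u_c(z))$, and let $\nu$ be the law of $c$.

A codeword is thus a classifier together with a membership guess for every possible record. On records without collisions, its values are independent with laws $W_-(\cdot\mid z)$.

> **Algorithm 1: Codebook learner and Codebook Attack**
>
> **Input:** a regular pair $(K,Q)$.
>
> **Seed:** independent codewords $c_1,c_2,\dots$ with law $\nu$, and the arrival times $T_1<T_2<\cdots$ of an independent unit-rate Poisson process.
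>
> **Learner:** set $\displaystyle \ell(c)=\prod_{z\in D^{train}}\frac{W_+(c(z)\mid z)}{W_-(c(z)\mid z)}$ and $J=\arg\min_j T_j/\ell(c_j)$. Output $M=o_{c_J}$.
>
> **Attacker:** set $\displaystyle a(c)=\prod_i\frac{\mathbf 1[o_c(x_i)=O_i]\,\bar Q(u_c(z_i)\mid z_i,O_i)}{W_-(c(z_i)\mid z_i)}$ and $\hat J=\arg\min_jT_j/a(c_j)$. Report $G_i=u_{c_{\hat J}}(z_i)$.
>
> A party that sees a collision uses index $1$.

Let $U_i=u_{c_J}(z_i)$. If $\hat J=J$, then $G_i=U_i$ for all $i$.

**Lemma 1.** *Fix records without collisions, and fix their memberships. The pairs $(O_i,U_i)$ are independent with laws $W_{S_i}(\cdot\mid z_i)$. Conditionally on these pairs,*
$$P(\hat J\ne J)\le\prod_i\frac{W_{S_i}(O_i,U_i\mid z_i)}{\bar Q(U_i\mid z_i,O_i)}.\tag{2}$$

*Proof.* This is the Poisson matching argument. By regularity and independence across records, $\int\ell\,d\nu=1$, and $\int a\,d\nu=1$ for any outputs that can occur.

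The points $(T_j,c_j)$ form a Poisson process of intensity $dT\,\nu(dc)$. By the mapping theorem, the points $(T_j/\ell(c_j),c_j)$ with $\ell(c_j)>0$ have intensity $dT\,\ell(c)\nu(dc)$. Hence $\tau=T_J/\ell(c_J)$ is a unit exponential, and $c_J$ is independent of $\tau$ with law $\ell\nu$. This proves the first claim.

Condition on $(\tau,c_J)$, which determines the function $a$. The other points form a Poisson process of intensity $dT\,\nu(dc)$ on $\{T>\tau\ell(c)\}$. The attacker errs only if one of them satisfies $T\le a(c)\,\tau\ell(c_J)/a(c_J)$. The expected number of such points is at most $\tau\ell(c_J)/a(c_J)$. Finally $E\tau=1$, and $\ell(c_J)/a(c_J)$ is the product in (2). ∎

**Lemma 2.** *Suppose a profile and a guess kernel satisfy*
$$I(S;U\mid Z,O)\le H(O\mid Z,S).\tag{3}$$
*Then there are codebook learners and attacks for which the law of $(Z,S,O,G)$ tends to the ideal law in total variation as $N\to\infty$.*

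*Proof.* Suppose first that $(K,Q)$ is regular and (3) is strict. By Lemma 1, the tuples $(z_i,S_i,O_i,U_i)$ can be coupled with independent ideal tuples so that they agree unless there is a collision. The logarithm of a factor in (2) is integrable, with mean
$$-H(O,U\mid Z,S)+H(U\mid Z,O)=I(S;U\mid Z,O)-H(O\mid Z,S)<0.$$
By the law of large numbers the product tends to zero in probability. Hence $P(\hat J\ne J)\to0$.

Next suppose only that $H(O\mid Z,S)>0$. Mix $Q$ with a fair coin of small weight. This makes $Q$ positive, and it makes (3) strict because mutual information is convex in $Q$. Then mix $K_-$ with the uniform law, with weight small enough that (3) stays strict. This is possible by bounded convergence. The pair is now regular, and we let both weights tend to zero slowly with $N$.

If $H(O\mid Z,S)=0$, then $U$ is independent of $S$ given $(Z,O)$. Use the learner for the same perturbed pairs, and let the attacker sample $G_i$ from the original $\bar Q(\cdot\mid z_i,O_i)$. ∎

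### Metrics - Upper Bounds on MIA Vulnerability

Condition (3) is also necessary.

**Lemma 3.** *For every learner, attack and $N$,*
$$H(S\mid Z,O,G)\ge h(q)-H(O\mid Z).\tag{4}$$
*This inequality is equivalent to (3) with $G$ in place of $U$.*

*Proof.* Let $\xi$ collect $D$, the seed and the attacker's coins, and let $\mathbf O=(O_1,\dots,O_N)$. The $S_i$ are independent of each other and of $\xi$, so
$$\sum_iI(S_i;\mathbf O\mid\xi)\le H(\mathbf O\mid\xi)\le\sum_iH(O_i\mid z_i)\le N\,H(O\mid Z).$$
Since $(z_i,O_i,G_i)$ is a function of $(\xi,\mathbf O)$,
$$H(S\mid Z,O,G)\ge\frac1N\sum_iH(S_i\mid\xi,\mathbf O)\ge h(q)-H(O\mid Z).$$
The equivalence follows from $H(S\mid Z,O)=h(q)-H(O\mid Z)+H(O\mid Z,S)$. ∎

The next lemma is the reverse water-filling of rate-distortion theory.

**Lemma 4.** *Let $R$ be jointly distributed with $S$, let $\beta=\min_\sigma P(S=\sigma\mid R)$, and let $H_0\le H(S\mid R)$. Let $\theta$ be the least number in $[0,1/2]$ with $E\,h(\min\{\beta,\theta\})\ge H_0$. Among guesses $G$ jointly distributed with $(R,S)$ and satisfying $H(S\mid R,G)\ge H_0$, the least value of $P(G\neq S)$ is $E\min\{\beta,\theta\}$.*

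*Proof.* Put $b^*=\min\{\beta,\theta\}$ and $b=\min\{\beta,P(G\ne S\mid R)\}$. By Fano's inequality, $Eh(b)\ge H(S\mid R,G)\ge H_0$. We show that $Eb\ge Eb^*$. This is trivial if $\theta=0$. Otherwise $Eh(b^*)=H_0$ by continuity.

If $\theta=1/2$, then $b\le b^*$ and $Eh(b)\ge Eh(b^*)$ force $b=b^*$. If $0<\theta<1/2$, then
$$h(b)-h(b^*)\le h'(\theta)(b-b^*).$$
This is concavity when $b^*=\theta$. When $b\le b^*<\theta$, it holds because $h'\ge h'(\theta)$ on $(0,\theta]$. Take expectations and use $h'(\theta)>0$.

To attain the bound, guess the likelier value where $\beta\le\theta$. Elsewhere $P(S=1\mid R)\in(\theta,1-\theta)$, so we can choose $G$ such that $S$ is $G$ flipped independently with probability $\theta$. ∎

Now take $R$ to be the indicator $A$ of $O=Y$. Then
$$\beta=\frac{\min\{qp_0,(1-q)p_1\}}{1-\varepsilon}\ \text{ if }A=1,\qquad \beta=\frac{\min\{q(1-p_0),(1-q)(1-p_1)\}}{\varepsilon}\ \text{ if }A=0.$$
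The accuracy of BTTA is $1-E\beta$.

**Theorem 1.** *Let $\theta$ be the least number in $[0,1/2]$ with $E\,h(\min\{\beta,\theta\})\ge h(q)-B$. Against a learner with accuracies $p_0,p_1$, every attack has accuracy at most*
$$V=1-E\min\{\beta,\theta\}.$$
*For every noiseless $\mu$, there are deterministic learners whose accuracies tend to $p_0,p_1$, and attacks on them whose accuracy tends to $V$. Moreover, $V=1$ if and only if $B\ge h(q)$.*

*Proof.* We have $H(S\mid A)\ge h(q)-h(\varepsilon)\ge h(q)-B$, so $\theta$ exists. By (1) and (4), $H(S\mid A,G)\ge h(q)-B$. Lemma 4 gives the upper bound.

For attainment, use the profile that is correct with probability $p_0$ on members and $p_1$ on non-members, and otherwise outputs a uniformly random wrong label. Then $H(O\mid Z)=B$, and the law of $S$ given $(Z,O)$ depends only on $A$. The optimal guess of Lemma 4 therefore satisfies (4), and Lemma 2 applies. The coupling in that proof shows that the empirical training, testing and attack accuracies converge in probability. By Markov's inequality they still do so for a suitable sequence of fixed seeds, which we build into the learners.

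Finally, $V=1$ exactly when $\min\{\beta,\theta\}=0$ almost surely. By the definition of $\theta$, this happens exactly when $h(q)-B\le0$. ∎

The same learner attains both ends of the range. If its seed is random and kept secret, Lemma 1 shows that, apart from collisions, the triples $(z_i,S_i,O_i)$ are independent. No attack then beats BTTA by more than $o(1)$. Publishing the seed raises the attainable accuracy to $V$.

### Comparison of CA to BTTA

Table 1 evaluates both bounds at $q=1/2$, using accuracies that Bentley et al. quote from the SMA experiments. The entries are computed from the formulas and are not measurements of those models.

| Data set | $m$ | $p_0$ | $p_1$ | BTTA | Worst case $V$ |
|---|---|---|---|---|---|
| Adult | 2 | 0.848 | 0.842 | 0.503 | 0.927 |
| MNIST | 10 | 0.984 | 0.928 | 0.528 | 0.854 |
| Purchase(2) | 2 | 0.999 | 0.984 | 0.508 | 0.652 |
| Purchase(10) | 10 | 0.999 | 0.866 | 0.567 | 0.910 |
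| Purchase(20) | 20 | 1 | 0.781 | 0.610 | 0.996 |
| Purchase(50) | 50 | 1 | 0.693 | 0.654 | 1 |

*Table 1: The range of optimal attack accuracies consistent with the metrics.*

For $m=10$ and $p_0=p_1=0.86$ we have $B>\log 2$. Thus $V=1$, although BTTA is no better than a coin.

## Expanding the Codebook Attack Beyond Overall Accuracy

Bentley et al. refine BTTA by partitioning the records into categories. The finest version knows the whole profile and guesses the likelier value of $S$ given $(Z,O)$. Call this the *per-record attack*. In this section outputs may lie in any finite set.

**Theorem 2.** *Fix a profile and let $\beta=\min_\sigma P(S=\sigma\mid Z,O)$. Let $\theta$ be the least number in $[0,1/2]$ with $E\,h(\min\{\beta,\theta\})\ge h(q)-H(O\mid Z)$.*

1. *Every attack on a learner with this profile has accuracy at most $1-E\min\{\beta,\theta\}$. This value is approached by learners whose laws of $(Z,S,O)$ tend to the given one.*
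2. *It exceeds the per-record accuracy $1-E\beta$ by at most $\sqrt{H(O\mid Z,S)/2}$. The two are equal if and only if $H(O\mid Z,S)=0$ or $E\beta=0$.*

*Proof.* Part 1 follows from Lemmas 2, 3 and 4 with $R=(Z,O)$. For part 2, put $b^*=\min\{\beta,\theta\}$. Since $Eh(\beta)=H(S\mid Z,O)$, the definition of $\theta$ gives
$$E[h(\beta)-h(b^*)]=\min\{H(O\mid Z,S),\,Eh(\beta)\}.$$
This proves the equality condition. Since $h''\le-4$ and $h$ increases on $[0,1/2]$, we have $h(\beta)-h(b^*)\ge2(\beta-b^*)^2$. Jensen's inequality finishes the proof. ∎

The entropy $H(O\mid Z,S)$ can be bounded with shadow models. Train two models that share one record and its membership but are otherwise independent. If their predicted labels on that record differ with probability $\kappa$, Fano's inequality gives $H(O\mid Z,S)\le h(\kappa)+\kappa\log(m-1)$.

The upper bound also holds with $Z$ replaced by any category of $Z$, such as the true label, since this only weakens (4). For noiseless $\mu$ it is attained by a profile that is constant on categories. Partitions by confidence are covered when the model returns only a label and a confidence bin.

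## Limiting the Number of Queries

BTTA makes one query per target, while CA makes $N$. We now determine what lies between.

Let $\mu$ be noiseless, $p_0\ge p_1$ and $\varepsilon>0$. Consider sequences of learners whose accuracies tend to $p_0,p_1$ as $N\to\infty$. Let $V_t$ be the supremum of the limiting accuracies of $t$-query attacks on them. Let $\mathrm{Rec}_t(\rho)$ be the corresponding supremum of recall among attacks with precision at least $\rho$. We allow $t=\infty$, and put $t^*=\min\{t,1/\varepsilon\}$.

**Theorem 3.** *Fix $q$ and $m$, and let $\varepsilon\to0$. The following hold however the errors are divided between training and testing, subject to $p_0\ge p_1$.*

1. *If $q=1/2$, then $V_t-\frac12=\Theta\big(\sqrt{\varepsilon\log(1+t^*)}\big)$ uniformly in $t\ge1$. If also $t\to\infty$, then*
$$V_t=\frac12+(1+o(1))\sqrt{\frac{\varepsilon\log t^*}{2}}.$$
2. *If $q\ne1/2$, then for every $t\ge1$,*
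$$V_t=\max\{q,1-q\}+(1+o(1))\frac{\varepsilon\log(1/\varepsilon)}{|\log(q/(1-q))|}.$$
3. *For every $q$, every fixed $\rho\in(q,1)$ and every $t\ge1$,*
$$\mathrm{Rec}_t(\rho)=(1+o(1))\frac{\rho\,\varepsilon\log(1/\varepsilon)}{q\,d(\rho\|q)}.$$

For comparison, BTTA gains at most $\varepsilon$ over constant guessing. Part 3, with $q=1/2$ and $\rho$ near $1$, says that each mistake can expose about $\log_2(1/\varepsilon)$ members. The upper bounds below do not require noiseless labels.

### Upper Bound for Adaptive Queries

Different targets may query different records, so together they may see every mistake. We show that most of what they see is already found by a small sample of targets. The proof combines a leave-one-out count, as in Haussler et al. (1994), with chaining in the information form of Asadi et al. (2018).

We use one standard inequality. If $\mathbf S$ is uniform on $\{\pm1\}^N$ and $\Delta$ is any finitely valued random vector, then
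$$E\langle\mathbf S,\Delta\rangle\le\sqrt{2H(\Delta)\,E\|\Delta\|^2}.\tag{5}$$
Indeed, $E\exp(\lambda\langle\mathbf S,v\rangle-\lambda^2\|v\|^2/2)\le1$ for each fixed $v$. The Donsker–Varadhan inequality then gives $\lambda E\langle\mathbf S,\Delta\rangle-\lambda^2E\|\Delta\|^2/2\le I(\mathbf S;\Delta)\le H(\Delta)$, and we optimize $\lambda$.

**Lemma 5.** *Let $q=1/2$. For every $N$, every learner with error rate $\varepsilon$ and every $L\ge1$, a $t$-query attack has accuracy at most*
$$\frac12+\Big(1+\frac{12}{\sqrt L}\Big)\sqrt{\frac{\varepsilon\Lambda}{2}},\qquad\Lambda=\log\big(eLt(m-1)\big).$$

*Proof.* Condition on $D$, the seed and the attacker's coins. The membership vector $\mathbf S$ is still uniform, and each $G_i$ is a fixed decision tree of depth at most $t$ in the outputs. Let $k$ be the conditional expected number of mistakes. If $k=0$, the guess vector $\mathbf G$ is constant and $E\langle\mathbf S,\mathbf G\rangle=0$. Assume $k>0$.

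Draw independent uniform targets $i_1,i_2,\dots$. Run the trees of the first $r$ targets on the true outputs, and let $\mathcal F_r$ be the set of mistakes they find. Let $\mathbf G^{(r)}$ be the vector of all $N$ guesses after every mistake outside $\mathcal F_r$ is corrected. Put $r_j=\lfloor L4^jk\rfloor$ for $j\ge0$.

*Approximation.* We have $G_i^{(r)}=G_i$ unless the true path of tree $i$ meets a mistake outside $\mathcal F_r$. Among $r+1$ sampled paths, the number that meet a mistake met by none of the others is at most the total number of mistakes. By exchangeability, the last path does so with probability at most $k/(r+1)$. Hence
$$E\|\mathbf G-\mathbf G^{(r_j)}\|^2\le\frac{4Nk}{r_j+1}\le\frac{4N}{L4^j}.\tag{6}$$

*Entropy.* Record the first $r_j$ runs as a string of length $r_jt$, padded with zeros. A query that meets a mistake for the first time is recorded as one of $m-1$ nonzero symbols, identifying the wrong label. Every other query is recorded as $0$. Given the sampled targets, this string determines all the answers, and hence $\mathbf G^{(r)}$ for every $r\le r_j$.

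Given the sampled targets, the expected number $k'$ of nonzero symbols is at most $k$. By subadditivity, concavity and $h(x)\le x\log(e/x)$, the string has conditional entropy at most
$$k'\log\frac{eL4^jkt(m-1)}{k'}\le k(\Lambda+j\log4).\tag{7}$$
The last step uses that $x\log(ec/x)$ increases on $(0,c]$.

*Chaining.* For $j\ge1$ put $\Delta_j=\mathbf G^{(r_j)}-\mathbf G^{(r_{j-1})}$. By (6), $\mathbf G=\mathbf G^{(r_0)}+\sum_j\Delta_j$ in $L^2$, and $(E\|\Delta_j\|^2)^{1/2}\le6\cdot2^{-j}\sqrt{N/L}$. Apply (5) and (7) to each term given the sampled targets, and average using Jensen's inequality:
$$E\langle\mathbf S,\mathbf G\rangle\le\sqrt{2Nk\Lambda}+6\sqrt{\frac{2Nk}{L}}\sum_{j\ge1}2^{-j}\sqrt{\Lambda+j\log4}.$$
By concavity the sum is at most $\sqrt{\Lambda+2\log4}$. This is at most $2\sqrt\Lambda$ because $\Lambda\ge1$. Finally, remove the initial conditioning using $E\sqrt k\le\sqrt{\varepsilon N}$. The accuracy equals $\frac12+E\langle\mathbf S,\mathbf G\rangle/(2N)$. ∎

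### Partitioned Codebook Attack (PCA)

For the lower bounds we concentrate the mistakes where the attacker can find them. Choose $\lambda,s>0$ and put $n=\lambda+s$. Partition the inputs into blocks of probability $n/N$, ignoring a remainder of smaller probability. Split each block into a *hot* part of probability $\lambda/N$ and a *cold* part of probability $s/N$. Run Algorithm 1 with an independent seed in each block, using the following design.

- Cold records are always classified correctly. Their guess kernel $Q(u\mid\sigma)>0$ depends only on membership.
- A hot record receives the label $y+1 \bmod m$ with probability $\gamma_+=(1-p_0)n/\lambda$ if it is a member, and $\gamma_-=(1-p_1)n/\lambda$ if not. Otherwise it is classified correctly. Its guess kernel is a fair coin.

Put $\gamma=\varepsilon n/\lambda$, so that $\gamma_+\le\gamma_-\le\gamma/(1-q)$. Our choices will give $0<\gamma_-<1$. The design is then regular, and the model's accuracies tend to $p_0,p_1$.

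The attacker knows the cold outputs in advance, so it can decode a block by querying only its hot records. It uses a constant guess for hot records and for blocks it does not decode.

As $N\to\infty$, the hot and cold counts in a block converge, with all moments, to independent Poisson variables of means $\lambda$ and $s$. Without collisions, the law of the memberships, mistakes and guesses in a block depends only on these counts. We may therefore compute in one Poisson block and divide expected counts by $n$.

Let $F$ be the number of mistakes in the block, which is Poisson with mean $\varepsilon n$. By (2), the conditional probability of decoding wrongly is at most
$$\gamma_-^{F}e^{\iota},\qquad \iota=\sum_{i\text{ cold}}\log\frac{Q(U_i\mid S_i)}{\bar Q(U_i)}.\tag{8}$$
The cold pairs $(S_i,U_i)$ are independent of the hot records and their outputs. The compound Poisson sum $\iota$ has mean $s\,I(S;U)$ and variance $s\,E\log^2(Q/\bar Q)$.

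A one-query attack decodes only on the event $\mathcal E$ that the block has exactly one hot record and this record is misclassified. We have $P(\mathcal E)=e^{-\lambda}\varepsilon n$. On $\mathcal E$, call the cold records *selected*.

**Lemma 6.** *Fix $\lambda\in(0,1)$ and $Q>0$ with $I=I(S;U)>0$. Take $s=(1-\lambda)\log(1/\varepsilon)/I$. As $\varepsilon\to0$, the expected fraction of records that are selected and have $(S_i,G_i)=(\sigma,u)$ is*
$$e^{-\lambda}(1-\lambda)\frac{\varepsilon\log(1/\varepsilon)}{I}\big(P(S=\sigma,U=u)+o(1)\big).$$

*Proof.* We have $\log(1/\gamma_-)\ge(1-o(1))\log(1/\varepsilon)$. By Chebyshev's inequality, $\iota/\log(1/\varepsilon)\to1-\lambda$ in probability. Given $\mathcal E$, decoding therefore fails with probability $o(1)$, by (8). By Cauchy–Schwarz, failures affect $o(s)$ records in conditional expectation. The required fraction is thus $P(\mathcal E)\,s\,(P(S=\sigma,U=u)+o(1))/n$. ∎

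### Proof of Theorem 3

By (1) and (4), every attack satisfies
$$I(S;G)\le B=(1+o(1))\,\varepsilon\log(1/\varepsilon).\tag{9}$$
This bound and Lemma 5 are continuous in the error rate, so they pass to the limit $N\to\infty$.

**Part 1, upper bounds.** If $t\le1/\varepsilon$, use Lemma 5, with $L=1$ for the order and $L=\log t$ for the constant. If $t>1/\varepsilon$, then (9) and Pinsker's inequality bound the accuracy by $\frac12+\sqrt{B/2}$.

**Part 1, lower bound as $t^*\to\infty$.** Fix $\eta\in(0,1)$ and set
$$r=\log t^*,\qquad\lambda=t^*/2,\qquad n=r/\varepsilon,\qquad\delta^2=2(1-\eta)\varepsilon r.$$
Then $s/n\to1$, $\delta\to0$ and $\gamma_-\le4r/t^*$. On cold records let $U=S$ with probability $(1+\delta)/2$. The attacker decodes if the block has at most $t^*$ hot records and $F\le2r$. This takes at most $t$ queries and happens with probability tending to $1$.

Since $I(S;U)=\delta^2/2+O(\delta^4)$, the sum $\iota$ has mean $(1-\eta+o(1))r^2$. Its variance is $O(r^2)$. Since $F$ is Poisson with mean $r$, we have $F\log(1/\gamma_-)\ge(1-\eta/2)r^2$ with probability tending to $1$. By (8), the attacker recovers every cold $U_i$ with probability $1-o(1)$.

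The advantage itself tends to zero, so we must also bound the damage from a failure. Let $\Gamma_U=\sum S_iU_i$ and $\Gamma_G=\sum S_iG_i$, summed over cold records. Then
$$E\Gamma_U=s\delta,\qquad E\Gamma_U^2=s+s^2\delta^2=O(s^2\delta^2).$$
Given $D$ and the seed, the cold guess vector takes at most $1+(t^*+1)^{2r}$ values, since a decoded vector is determined by the set of hot mistakes. Hoeffding's inequality and a union bound over these values give $E\Gamma_G^2=O(sr^2)=O(s^2\delta^2)$.

As $P(\Gamma_G\ne\Gamma_U)\to0$, Cauchy–Schwarz gives $E\Gamma_G=(1+o(1))s\delta$. The accuracy exceeds $1/2$ by
$$\frac{E\Gamma_G}{2n}=(1+o(1))\sqrt{\frac{(1-\eta)\varepsilon\log t^*}{2}}.$$
Now let $\eta\to0$.

**Part 1, lower bound for one query.** Take $\lambda=1$ and $n=\gamma/\varepsilon$, where $\gamma$ is a small absolute constant. Use the same guess kernel with $\delta=s^{-1/2}$, and decode on $\mathcal E$.

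Here $P(\mathcal E)=\gamma/e$ and $Ee^{\iota}=e^{s\delta^2}=e$. By (8), the probability that $\mathcal E$ occurs and decoding fails is at most $2\gamma^2$.

The vector reported on $\mathcal E$ is determined by $D$ and the seed. Its inner product with the cold memberships therefore has unconditional fourth moment $O(s^2)$. So does $\Gamma_U$, whose first four cumulants are $\sqrt s,s,\sqrt s,s$. The constant guess off $\mathcal E$ contributes zero, because $\mathcal E$ is independent of the cold memberships. Hölder's inequality gives
$$E\Gamma_G\ge\frac{\gamma}{e}\sqrt s-C\gamma^{3/2}\sqrt s$$
for an absolute constant $C$. For small enough $\gamma$, this yields $V_1-\frac12=\Omega(\sqrt s/n)=\Omega(\sqrt\varepsilon)$. Since $V_t\ge V_1$, this covers bounded $t^*$. The previous case covers large $t^*$.

**Part 2.** Let $\beta_0=\min\{q,1-q\}$, and let $b$ be the attack's error probability. By Fano's inequality, (9) and concavity,
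$$h(\beta_0)-B\le h(b)\le h(\beta_0)+h'(\beta_0)(b-\beta_0).$$
Thus $\beta_0-b\le B/h'(\beta_0)$, where $h'(\beta_0)=|\log(q/(1-q))|$.

Conversely, fix $\theta\in(0,\beta_0)$. Choose $U$ so that $S$ is $U$ flipped independently with probability $\theta$. Then $I=h(\beta_0)-h(\theta)$. Apply Lemma 6, guessing the more common membership value on unselected records. The gain over constant guessing is
$$(1+o(1))\,e^{-\lambda}(1-\lambda)\,\varepsilon\log(1/\varepsilon)\,\frac{\beta_0-\theta}{h(\beta_0)-h(\theta)}.$$
Let $\lambda\to0$ and $\theta\to\beta_0$.

**Part 3.** An attack with precision $\rho'\ge\rho$ has $I(S;G)\ge P(G=1)\,d(\rho'\|q)$ and recall $\rho'P(G=1)/q$. The function $d(x\|q)$ is convex and vanishes at $q$, so $d(x\|q)/x$ increases for $x>q$. The upper bound now follows from (9).

Conversely, fix $\rho'\in(\rho,1)$ and a small $\alpha>0$. Choose $U$ with $P(U=1)=\alpha$ and $P(S=1\mid U=1)=\rho'$. Then $I=\alpha\,d(\rho'\|q)+O(\alpha^2)$. Apply Lemma 6, reporting unselected records as non-members. The precision tends to $\rho'$, and the recall is
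$$(1+o(1))\,e^{-\lambda}(1-\lambda)\,\varepsilon\log(1/\varepsilon)\,\frac{\alpha\rho'}{qI}.$$
Let $\lambda,\alpha\to0$ and $\rho'\to\rho$. ∎

## Evaluation on a Simple Learner

Codebook learners are designed to leak. The order $\sqrt\varepsilon$, however, already arises from centering a feature.

**Data:** Let $q=1/2$. An input has a uniformly random group among $\lfloor\varepsilon N\rfloor$ groups, and a feature $v\in\{-1,0,1\}$ with probabilities $\frac12-\varepsilon,\ 2\varepsilon,\ \frac12-\varepsilon$. An irrelevant continuous coordinate makes the law non-atomic. The label is $\mathbf 1[v\ge0]$. We let $N\to\infty$ and then $\varepsilon\to0$.

**Target Model:** The model predicts $\mathbf 1[v\ge\bar v]$, where $\bar v$ is the training mean in the record's group, or $0$ if there is none. Let $\Sigma$ be the sum of the training features in the group.

A record with $v=0$ is misclassified exactly when $\Sigma>0$, whatever its own membership. Other mistakes require every training feature in the group to equal $-1$. The error rate is therefore $(1+o(1))\varepsilon$, and the gap has size at most $e^{-\Omega(1/\varepsilon)}$.

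**Attack:** With probability $1-e^{-2}$, the target's group contains a record with $v=0$. One query to it reveals whether $\Sigma>0$. For a target with $v\neq0$, guess $G=v$ if so and $G=-v$ if not. In all other cases use a constant guess.

The test features in the group are independent of $\Sigma$ and have mean zero. In a queried group, $\sum S_iG_i$ therefore has mean $E|\Sigma|$. Since $\Sigma$ is a centered difference of independent Poisson variables, with variance $(1-2\varepsilon)/(2\varepsilon)$, the central limit theorem gives $E|\Sigma|\sim(\pi\varepsilon)^{-1/2}$. The accuracy is
$$\frac12+(1+o(1))\frac{1-e^{-2}}{2\sqrt\pi}\sqrt\varepsilon.$$
This is within a constant factor of the worst case for one query, while BTTA's advantage is exponentially small.

## Conclusion

For an attacker who sees predictions on the data set, a model's metrics confine its vulnerability to an interval. BTTA is the lower end, and the Codebook Attack attains the upper end. Under a query budget, the worst-case advantage on a balanced split grows as $\sqrt{\varepsilon\log t}$ until $t$ reaches $1/\varepsilon$. For unbalanced splits and high-precision attacks, one query already gives the full leading term.

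The upper bounds hold for every learner, but only when queries are confined to the data set and outputs are discrete. The learners attaining the sharp constants are tailored to the distribution, and we make no claim about their running time. How close standard neural network training comes to these bounds remains open.
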